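# Min Max Generalization with State Feedback is Uncomputable from Four Stages On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min max generalization uses a batch of transitions of a deterministic Lipschitz system to select the sequence of actions with the best worst-case return. We ask how far this open-loop guarantee can be improved by deterministic, time-varying state feedback. When the state space is a box, the best feedback guarantee is computable for horizons $T\le 3$. For every $T\ge4$ and all positive rational Lipschitz bounds $L_f,L_\rho$, we prove that no algorithm approximates it within $L_fL_\rho\alpha/5$, where $\alpha$ is the sample sparsity. This holds already for rational samples on a square. The polynomial CGRL algorithm comes within $O(\alpha)$, so for fixed $T$ and $L_f$ its worst-case accuracy is optimal among all algorithms, up to a constant factor. Moreover, no algorithm can always certify a fixed positive fraction of the advantage of feedback over open loop. For rational samples on an interval, the approximation problem is NEXP-hard. We also construct planar samples on which all near-optimal feedback policies are non-computable, or non-measurable. Our hard samples attain the bound $L_f$, and policies observe the state exactly.

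## 1 Introduction

Batch mode Reinforcement Learning (RL) infers decisions from a fixed collection of system transitions. In a continuous state space, many environments explain the same collection, and a decision that is good in one of them may be poor in another. Fonteneau, Murphy, Wehenkel and Ernst [4] proposed to maximize the return in the least favorable environment that agrees with the data and with known Lipschitz bounds. They reduced the evaluation of a sequence of actions to a finite-dimensional program. They also designed a polynomial algorithm, CGRL, whose guarantee is tight up to a multiple of the sample sparsity $\alpha$.

These results concern open-loop sequences. Most finite-horizon batch algorithms output instead a feedback policy $u_t=h(t,x_t)$, which can react to what the unknown dynamics actually does. It is observed in [4, Section 8] that the bounds available for such policies [3] never exceed the CGRL bound. One may hope that a finer analysis would reveal the advantage of feedback, perhaps at a high computational price.

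We show that no amount of computation suffices in general. For planar systems and any horizon $T\ge4$, the best feedback guarantee cannot be computed within $L_fL_\rho\alpha/5$. The open-loop value of [4] is a computable lower bound on it, and no computable lower bound always closes a fixed positive fraction of the gap. The horizon is sharp, since the problem can be solved exactly for $T\le3$. For scalar systems with rational data we obtain NEXP-hardness, and hence an unconditional superpolynomial lower bound on running time.

The proofs rest on two features of the program in [4]. First, its constraints couple different stages, because the environment must respond similarly to two similar state-action pairs. The environment thus remembers an earlier outcome that a feedback policy has forgotten. Second, transitions that attain the Lipschitz bound determine the dynamics on their convex hull. A finite sample can therefore impose exact relations between a continuum of decisions.

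Section 2 reviews related work and Section 3 fixes the setting. Section 4 identifies the computable cases. Section 5 presents the construction, from which Section 6 derives the lower bounds and Section 7 two examples. Sections 8 and 9 discuss the scope of the results and conclude. Proofs are in the appendices.

## 2 Related work

The closest earlier lower bound is due to Fonteneau, Ernst, Boigelot and Louveaux [2]. They prove that the open-loop problem is NP-hard for two stages when the dimension is part of the input, and they give relaxations that improve on CGRL. Lipschitz bounds on the return of a given feedback policy are developed in [3, 14]. Our results concern the best feedback policy, and hold with the dimension, the horizon and the number of actions all fixed.

Coupled uncertainty also makes finite robust Markov decision processes NP-hard [16]. Their exact threshold problem over an infinite discounted horizon was recently shown undecidable [17]. Undecidability for partially observable processes likewise uses an unbounded horizon [9]. Here the horizon is four, and the impossibility extends to approximation.

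A memoryless policy behaves like a team whose members hold different information. The hardness of team problems goes back to Papadimitriou and Tsitsiklis [12], and Bernstein et al. [1] obtained NEXP-hardness from the tiling problem that we also use. Games whose equilibria are all non-measurable were constructed by Simon [13]. We borrow further standard tools: counter machines [10], Kleene's tree [8], and the fact that an irrational rotation has no measurable two-coloring (see [6]). Our contribution is to realize such constraints with a finite sample from a fully observed deterministic system.

## 3 Problem Statement

We use the model of [4]. The state space $\mathcal X\subset\mathbb R^d$ is a compact box with the Euclidean norm, and the action space $\mathcal U$ is finite. From a given state $x_0$, the system follows $x_{t+1}=f(x_t,u_t)$ and yields the return $\sum_{t=0}^{T-1}\rho(x_t,u_t)$.

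We are given constants $L_f,L_\rho$ and a sample $\mathcal F=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n$ in which every action occurs. Functions $f:\mathcal X\times\mathcal U\to\mathcal X$ and $\rho:\mathcal X\times\mathcal U\to\mathbb R$ are *compatible* if they are respectively $L_f$- and $L_\rho$-Lipschitz in the state, with $f(x^l,u^l)=y^l$ and $\rho(x^l,u^l)=r^l$ for all $l$. We assume that a compatible pair exists. The sample sparsity is

$$\alpha=\max_{u\in\mathcal U}\ \max_{x\in\mathcal X}\ \min_{l:\,u^l=u}\|x-x^l\|.$$

All policies are deterministic. The *guarantee* $W(h)$ of a policy $h$ is the infimum of its return over the compatible pairs. We consider the supremum of $W$ over three classes:

- $V^{\rm ol}$, over open-loop sequences, which is the min max value of [4];
- $V^{\rm fb}$, over feedback policies $u_t=h(t,x_t)$;
- $V^{\rm hist}$, over history-dependent policies $u_t=h_t(x_0,\dots,x_t)$.

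A feedback policy is called semialgebraic, Borel or Lebesgue measurable if all the sets $\{x:h(t,x)=u\}$ are. Algorithms are Turing machines. Their numerical inputs and outputs are rational or real algebraic numbers.

We also recall the CGRL bound. Put $L_{Q_N}=L_\rho\sum_{i=0}^{N-1}L_f^i$ and $y^{l_{-1}}=x_0$. By [4, Lemma 1], for any indices $l_0,\dots,l_{T-1}$, the return of $(u^{l_0},\dots,u^{l_{T-1}})$ in every compatible environment is at least

$$\sum_{t=0}^{T-1}\Big[r^{l_t}-L_{Q_{T-t}}\|y^{l_{t-1}}-x^{l_t}\|\Big].\tag{1}$$

CGRL computes the maximum $B^*$ of (1) with polynomially many operations.

## 4 Reformulation and computable cases

The function

$$\rho_-(x,u)=\max_{l:\,u^l=u}\big(r^l-L_\rho\|x-x^l\|\big)$$

is compatible and lies below every compatible reward function. Guarantees can therefore always be evaluated with $\rho_-$.

For the dynamics, call a set of triples in $\mathcal X\times\mathcal U\times\mathcal X$ *consistent* if any two of its triples $(x,u,y)$ and $(x',u,y')$ with the same action satisfy $\|y-y'\|\le L_f\|x-x'\|$. The following fact underlies [4, Theorem 1].

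**Lemma 1.** *A finite set of triples is realized by some compatible $f$ if and only if its union with the sampled triples $(x^l,u^l,y^l)$ is consistent.*

Indeed, by Kirszbraun's theorem [7], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. One applies this to each action and then projects onto $\mathcal X$.

**Theorem 1 (Computable cases).** *Suppose that the data are real algebraic.*

1. *$V^{\rm ol}$ and $V^{\rm hist}$ can be computed exactly.*
2. *If $T\le3$, then $V^{\rm fb}=V^{\rm hist}$.*
3. *With $C=2\sum_{N=1}^T L_{Q_N}$, one has $B^*\le V^{\rm ol}\le V^{\rm fb}\le V^{\rm hist}\le B^*+C\alpha$.*

This is a routine consequence of [4] and of quantifier elimination (see Appendix A). It places $V^{\rm fb}$ in a computable interval of length $O(\alpha)$. We will show that for $T\ge4$ no algorithm can always move either end of this interval a fixed fraction of the way towards $V^{\rm fb}$.

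## 5 Encoding clauses in a sample of transitions

From now on, $d\in\{1,2\}$.

### 5.1 Clause systems

Let $P_1,P_2,\dots$ be finitely many *predicates*, standing for subsets of $\mathbb R^d$. A *literal* is an expression $P_i(gv)$ or $\neg P_i(gv)$, where $v$ is a variable and $g$ is an isometry of $\mathbb R^d$ with $\|g(0)\|\le2$. A *clause* is a disjunction of literals in the single variable $v$. A *clause system* is a finite set of clauses. Implications and equivalences abbreviate the corresponding clauses.

A choice of the sets $P_i$ is a *global model* if all clauses hold at every $v\in\mathbb R^d$. It is a *local model* if they hold whenever $\|v\|\le1$.

*Normal form.* We may assume that each clause has exactly three literals, either all positive or all negative. To reach this form, use a fresh predicate $G$ for each of the following replacements.

- Split a long clause $\lambda_1\vee\lambda_2\vee\Phi$ into $\lambda_1\vee\lambda_2\vee\neg G(v)$ and $G(v)\vee\Phi$.
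- Then, in a clause of mixed signs, replace each negative literal $\lambda$ by $G(v)$ and add the clause $\neg G(v)\vee\lambda$.

Short clauses are padded by repeating a literal. The size grows linearly, and at each $v$ the new clauses imply the old ones. Conversely, a global model extends by letting $G$ be the set where $\lambda_1\vee\lambda_2$, respectively $\lambda$, holds.

*Point constraints.* For $\|p\|\le1$, the requirement $p\in P$ is expressed with a fresh predicate $G$ by

$$G(v)\vee G(2p-v),\qquad G(v)\wedge G(2p-v)\Rightarrow P(v).\tag{2}$$

Taking $v=p$ shows that $p\in P$ in every local model. Conversely, if $p\in P$, then (2) holds everywhere when $G$ is the set of points lexicographically greater than or equal to $p$.

### 5.2 The sample

The idea is as follows. A first action $a$ has an uncertain outcome $x_1$, which encodes a sign, a clause of that sign, and a point $v$. The second action returns the system close to $x_0$. The policy must then either repeat $a$, whose outcome will be close to $x_1$, or play a safe action $b$. Repeating is the right choice exactly when the sign is positive. The policy no longer sees $x_1$, so it must have recorded the sign in $x_2$. The only way to do so will be to select a true literal.

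We describe the case $T=4$ first. Take $L_\rho=1$, a rational $L=L_f>0$, and a rational $\eta\in(0,1/200]$. Consider a system in normal form with at most $m$ predicates and at most $m$ clauses.

*Geometry.* Let $e$ be the first unit vector, and let $x^{(1)}$ denote the first coordinate of $x$. Put

$$R=2+1/L,\qquad D=4R+5T+2,\qquad \mathcal X=[-K,K]^d,$$

where $K\ge TD$ is any integer. There are four *sites*,

$$O=0,\qquad Q=De,\qquad S=2De,\qquad Z=3De,$$

and $x_0=O$. Write $\xi(x)=x^{(1)}-D$.

Choose the largest $\sigma>0$ such that $1/\sigma$ and $1/(L\sigma)$ are integers and $w=(20m+10)\sigma$ satisfies

$$6m\max(1,L^2)\,w\le\eta.\tag{3}$$

The grid $\Lambda=\sigma\mathbb Z^d\cap\mathcal X$ contains the sites and comes within $\sigma$ of every point of $\mathcal X$. With $\kappa_j=\pm1$ the sign of clause $j\ge1$, define

$$c_j=Q+\kappa_j(1-3jw)e,\qquad o_i=20iL\sigma e,\qquad p_+=0,\qquad p_-=3L\sigma e.$$

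The state $c_j+\sigma v$ represents clause $j$ at $v$. The state $o_i+L\sigma v$ represents predicate $P_i$ at $v$.

*Transitions.* There are eight actions: $a$, $b$, $z$, two skip actions $s_\pm$, and three literal actions $\ell_1,\ell_2,\ell_3$. The last five are called *selectors*.

| Action | Sampled states | Successor |
|---|---|---|
| $a$ | $x\in\Lambda$ of norm at least $1/L$ | $Q$ |
| $b$ | $x\in\Lambda$ | $S$ |
| $z$ | $x\in\Lambda$ | $Z$ |
| $s_\pm$ | $x\in\Lambda$ at distance $\ge4\sigma$ from all $c_j$ | $p_\pm$ |
| $\ell_k$ | $x\in\Lambda$ at distance $\ge2w$ from all $c_j$ | $p_+$ |
| $\ell_k$ | $c_j+\sigma v$, for each $j$ and each $v\in\{-5,5\}^d$ | $o_i+L\sigma\,gv$ |

In the last row, $i$ and $g$ are those of the $k$-th literal of clause $j$.

*Rewards.* The *zone* of a site is the set of states whose first coordinate is within $R$ of that of the site. The following zone-action pairs are *legal*.

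| Zone | Action | $\rho_0(x,u)$ |
|---|---|---|
| $O$ | $a$ | $x^{(1)}$ |
| $O$ | $b$ | $0$ |
| $Q$ | any selector | $-\xi(x)/2$ |
| $Q$ | $z$ | $2+\xi(x)$ |
| $S$ | $z$ | $2$ |

Every other zone-action pair has $\rho_0=-5T$. We interpolate $\rho_0$ linearly in $x^{(1)}$ between zones, and keep it constant beyond the outermost ones. The sampled rewards are the values of $\rho_0$.

*Longer horizons.* For $T>4$, put $O_i=-iDe$, add the sites $O_1,\dots,O_{T-4}$, and start from $O_{T-4}$. For each of these sites add an action $a_i$, sampled on all of $\Lambda$ with successor $O_{i-1}$. It is legal only in the zone of $O_i$, where its reward is $0$.

**Theorem 2 (Encoding).** *For $T\ge4$, this sample admits a compatible environment and satisfies $1\le L\alpha\le1+\eta$. Moreover:*

1. *$V^{\rm ol}\ge\frac32-5\eta$ and $V^{\rm hist}\le2+5\eta$.*
2. *A global model yields a feedback policy $h$ with $W(h)\ge2-5\eta$. This policy is Borel if the sets of the model are. It is semialgebraic if they meet every ball in a semialgebraic set.*
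3. *If a feedback policy has $W(h)>\frac32+5\eta$, then the sets*
$$P_i=\{v:\ \|v\|<10,\ h(T-2,\,o_i+L\sigma v)=a\}$$
*form a local model.*

The proof is in Appendix B. The gap between the two guarantees is close to $L\alpha/2$, whatever the size of the clause system.

## 6 Lower bounds for the feedback problem

Fix $T\ge4$ and positive rationals $L_f,L_\rho,\alpha_0$. Let $\mathcal I_d$ be the set of instances with this horizon and these Lipschitz bounds, with $\mathcal X=[-1,1]^d$ and $T+4$ actions, with a rational sample and initial state, and with $\alpha\le\alpha_0$.

In the construction above, divide all states by $K$ and multiply all rewards by $L_\rho/K$. This preserves $L_f$. It multiplies every guarantee, and the product of the reward Lipschitz bound with the sparsity, by the same factor. For rational isometries and a large enough constant $K$, the result lies in $\mathcal I_d$. The statements below are invariant under this scaling, so we prove them in the units of Section 5.

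### 6.1 Uncomputability

A two-counter machine has finitely many control states and starts in a state $q_0$ with both counters at zero. In each state it does one of the following:

- increment a counter and move to $q'$;
- test a counter, moving to $q'$ if it is zero, and otherwise decrementing it and moving to $q''$;
- choose nondeterministically between $q'$ and $q''$;
- accept or reject.

A run is *good* if it accepts or is infinite.

**Lemma 2.** *From a two-counter machine one can compute a planar clause system with rational isometries such that:*

1. *A good run yields a Borel global model. If the run is finite, the sets of this model meet every ball in a semialgebraic set.*
2. *A local model yields a good run. This run is computable if the predicates are decidable on rational points.*

*The same holds for $d=1$, without the last sentence, with isometries defined over $\mathbb Q(\sqrt2,\sqrt3)$.*

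**Theorem 3 (Uncomputability).** *Let $\varepsilon\in(0,1]$. For each of the following conditions, no algorithm returns on every instance of $\mathcal I_2$ a number $\hat V$ satisfying it:*

$$|\hat V-V^{\rm fb}|\le L_fL_\rho\alpha/5,\tag{4}$$

$$V^{\rm ol}+\varepsilon\,(V^{\rm fb}-V^{\rm ol})\le\hat V\le V^{\rm fb},\tag{5}$$

$$V^{\rm fb}\le\hat V\le V^{\rm hist}-\varepsilon\,(V^{\rm hist}-V^{\rm fb}).\tag{6}$$

*This remains true if $V^{\rm fb}$ is defined over any class of feedback policies that contains the semialgebraic ones. It also holds for $d=1$ if the sample may have entries in $\mathbb Q(\sqrt2,\sqrt3)$.*

Both results are proved in Appendix C. By Theorem 1, conditions (5) and (6) can be met for $\varepsilon=0$, and all three conditions can be met for $T\le3$. CGRL meets (4) once $L_fL_\rho/5$ is replaced by $C$. For example, when $T=4$ and $L_f=L_\rho=1$, an error of $20\alpha$ is achieved with polynomially many operations, while no algorithm achieves $\alpha/5$.

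The theorem also limits policy synthesis. Quantifier elimination computes $\alpha$, and the guarantee of any semialgebraic policy given with algebraic coefficients. If an algorithm always produced such a policy $h$ with $W(h)\ge V^{\rm fb}-\frac25L_fL_\rho\alpha$, then $W(h)+L_fL_\rho\alpha/5$ would satisfy (4). Hence no such algorithm exists on $\mathcal I_2$.

### 6.2 Scalar systems with rational data

**Theorem 4 (NEXP-hardness).** *Computing a number that satisfies (4) on $\mathcal I_1$ is NEXP-hard. In particular, there is $c>0$ such that no deterministic algorithm does so in time $O(2^{\nu^c})$, where $\nu$ is the bit length of the instance.*

The proof is in Appendix D. The time bound needs no complexity-theoretic assumption.

## 7 Illustration

Theorem 3 concerns algorithms that must handle every sample. The encoding also gives individual samples on which good feedback policies exist but cannot be implemented.

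**Theorem 5 (Two examples).** *Each of the following holds for some instance of $\mathcal I_2$.*

1. *Some Borel feedback policy guarantees at least $\frac25L_fL_\rho\alpha$ more than every feedback policy whose restriction to rational states is computable.*
2. *Some feedback policy, obtained with the axiom of choice, guarantees at least $\frac25L_fL_\rho\alpha$ more than every Lebesgue measurable feedback policy.*

The second example is short enough to display. Identify the plane with $\mathbb C$ and let $gv=\frac{3+4\mathrm i}{5}v$. The clauses are

$$E(v)\Leftrightarrow E(gv),\qquad \neg E(v)\vee\neg E(v+\tfrac12),\qquad \neg E(v)\Rightarrow\big(P(v)\Leftrightarrow\neg P(gv)\big).\tag{7}$$

Outside an exceptional set $E$, the policy must alternate between $a$ and $b$ along the orbits of an irrational rotation. Appendix E shows that no measurable policy can do this. On this sample, the customary restriction to measurable policies changes the optimal value by an amount of the same order as the CGRL error bound.

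## 8 Discussion

The results are worst-case statements over samples. They do not prevent relaxations such as those of [2] from improving substantially on CGRL for particular data. They do apply to arbitrarily dense samples, and to arbitrarily contracting dynamics. The difficulty is therefore distinct from the growth of the bounds with $T$ when $L_f>1$.

The construction relies on three features of the model.

- Some sampled transitions attain the bound $L_f$.
- The policy reads the state exactly and may be discontinuous.
- The policy is deterministic and has no memory apart from the clock.

The last feature has a practical consequence. On our samples, a controller that stores the sign of $\xi(x_1)$ guarantees $2-5\eta$ for every clause system. More generally, Theorem 1 shows that allowing full memory restores computability. Dynamic programming makes the class $h(t,x)$ the natural choice for a known system, but this justification fails when a single unknown function governs all stages.

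## 9 Conclusions

For rational planar samples, the min max value over feedback policies is computable up to three stages and cannot be approximated within $L_fL_\rho\alpha/5$ from four stages on. For fixed $T\ge4$ and $L_f$, CGRL already attains the best possible order of accuracy in the sample sparsity. No algorithm can always certify a fixed positive fraction of what feedback adds to the open-loop min max value.

Two questions remain open. We do not know whether the value can be approximated to arbitrary accuracy for rational scalar samples, where we proved only NEXP-hardness. We also do not know whether uncomputability persists when the sample satisfies its Lipschitz inequalities strictly.

## References

1. Bernstein, D.S., Givan, R., Immerman, N., Zilberstein, S.: The complexity of decentralized control of Markov decision processes. Mathematics of Operations Research 27(4), 819–840 (2002)
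2. Fonteneau, R., Ernst, D., Boigelot, B., Louveaux, Q.: Min max generalization for two-stage deterministic batch mode reinforcement learning: relaxation schemes. arXiv:1202.5298 (2012)
3. Fonteneau, R., Murphy, S., Wehenkel, L., Ernst, D.: Inferring bounds on the performance of a control policy from a sample of trajectories. In: IEEE ADPRL (2009)
4. Fonteneau, R., Murphy, S.A., Wehenkel, L., Ernst, D.: Towards min max generalization in reinforcement learning. In: Agents and Artificial Intelligence. Springer (2011)
5. Hartmanis, J., Stearns, R.E.: On the computational complexity of algorithms. Transactions of the AMS 117, 285–306 (1965)
6. Kechris, A.S., Solecki, S., Todorcevic, S.: Borel chromatic numbers. Advances in Mathematics 141, 1–44 (1999)
7. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae 22, 77–108 (1934)
8. Kleene, S.C.: Recursive functions and intuitionistic mathematics. In: Proceedings of the International Congress of Mathematicians 1950, vol. 1, pp. 679–685 (1952)
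9. Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence 147, 5–34 (2003)
10. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
11. Papadimitriou, C.H.: Computational Complexity. Addison-Wesley (1994)
12. Papadimitriou, C.H., Tsitsiklis, J.N.: Intractable problems in control theory. SIAM Journal on Control and Optimization 24(4), 639–654 (1986)
13. Simon, R.S.: Games of incomplete information, ergodic theory, and the measurability of equilibria. Israel Journal of Mathematics 138, 73–92 (2003)
14. Tang, Z., Feng, Y., Zhang, N., Peng, J., Liu, Q.: Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392 (2020)
15. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
16. Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Mathematics of Operations Research 38(1), 153–183 (2013)
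17. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698 (2026)

## A Proof of Theorem 1

*Item 1.* Let $\Psi(\theta)$ be the following statement about $u_0,x_1,\dots,x_{T-1},u_{T-1}$: if the triples $(x_t,u_t,x_{t+1})$, $0\le t\le T-2$, together with the sampled triples form a consistent set, then $\sum_t\rho_-(x_t,u_t)\ge\theta$. For fixed actions, this is a semialgebraic condition.

By Lemma 1, some open-loop sequence guarantees $\theta$ if and only if

$$\exists u_0\dots\exists u_{T-1}\ \forall x_1\dots\forall x_{T-1}\ \Psi(\theta).$$

Likewise, some history-dependent policy guarantees $\theta$ if and only if

$$\exists u_0\,\forall x_1\,\exists u_1\dots\forall x_{T-1}\,\exists u_{T-1}\ \Psi(\theta).$$

States range over $\mathcal X$, and the quantifiers on actions are finite disjunctions. Effective quantifier elimination over the reals [15] describes each of these two half-lines of values $\theta$. Their endpoints are $V^{\rm ol}$ and $V^{\rm hist}$.

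*Item 2.* Replacing the last decision of a policy by a maximizer of $\rho_-(x_{T-1},\cdot)$ cannot lower its guarantee. If $T\le3$, all other decisions are taken at stages $0$ and $1$. Since $x_0$ is fixed, they depend only on the current state.

*Item 3.* The first inequality follows from (1), and the next two from the inclusion of the policy classes. Fix a compatible environment and an optimal sequence for it, with return $J$. Every policy generates some sequence in this environment, so $V^{\rm hist}\le J$.

Choose successively sampled transitions with the actions of this optimal sequence and with $\|y^{l_{t-1}}-x^{l_t}\|\le\alpha$. Then $B^*\ge\sum_tr^{l_t}-C\alpha/2$. Applying (1) to the negated rewards gives $J\le\sum_tr^{l_t}+C\alpha/2$. Hence $J\le B^*+C\alpha$. ∎

## B Proof of Theorem 2

We take $T=4$ until the last paragraph.

**Compatibility.** On the zones, $\rho_0$ has slope at most $1$ and takes values in $[-R-5T,R+2]$. The length of this interval is $D-2R$, which is the distance between consecutive zones. So $\rho_0$ is $1$-Lipschitz.

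Only the literal actions have more than one sampled successor. For a corner $v\in\{-5,5\}^d$ we have $\|gv\|\le5\sqrt2+2<10$. Therefore

$$\text{every sampled successor of a selector has norm at most }Lw.\tag{8}$$

Each corner state $c_j+\sigma v$ lies within $8\sigma<w/2$ of $c_j$, and distinct points $c_j$ are at least $3w$ apart. Three kinds of pairs need checking.

- Two corners of the same cube satisfy the Lipschitz inequality with equality.
- Corners of different cubes are at least $2w$ apart, and their successors at most $2Lw$ apart.
- A corner is at least $w$ away from any state in the fifth row of the transition table, and their successors are at most $Lw$ apart.

The sampled triples are thus consistent, and Lemma 1 provides a compatible $f$.

**Sparsity.** For $u\ne a$, every $x\in\mathcal X$ is within $3w$ of a state sampled with $u$. Indeed, either the grid point nearest to $x$ is sampled, or $x$ is within $2w+\sigma$ of some $c_j$. In the second case, use a corner for a literal action, and the grid point $c_j+4\sigma e$ for a skip action.

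For the action $a$, the origin is at distance exactly $1/L$ from the sampled states, since $e/L\in\Lambda$. Every $x$ is within $1/L+\sigma$ of a point of $\mathcal X$ of norm at least $1/L+\sigma$, and the grid point nearest to that point is sampled. By (3), $1\le L\alpha\le1+\eta$.

The bound $6w\le\eta$ and the sampled reward $1/L$ at $(e/L,a)$ now give

$$\rho_-\le\rho_0,\qquad \rho_-(x,u)\ge\rho_0(x,u)-\eta\quad(u\ne a),\qquad \rho_-(x,a)\ge-\|x\|.\tag{9}$$

We next describe the possible transitions and returns. Call $y$ a *possible successor* of $(x,u)$ if $f(x,u)=y$ for some compatible $f$.

**Lemma 3 (Transitions).**

- *(a) The possible successors of $(O,a)$ are the points within distance $1$ of $Q$.*
- *(b) For $\|v\|\le5$, the only possible successor of $(c_j+\sigma v,\ell_k)$ is $o_i+L\sigma\,gv$, where $i$ and $g$ belong to the $k$-th literal of clause $j$.*
- *(c) If $x$ is at distance at least $5\sigma$ from all $c_j$, every possible successor of $(x,s_\pm)$ is within $L\sigma$ of $p_\pm$.*
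- *(d) For $\|v\|\le1$, both $p_+$ and $p_-$ are possible successors of $c_j+\sigma v$ under either skip action.*

*Proof.* Statement (a) follows from Lemma 1, since all sampled successors of $a$ equal $Q$ and the nearest sampled state is at distance $1/L$.

For (b), write a possible successor as $o_i+L\sigma\,gy$. Consistency gives $\|y-v'\|^2-\|v-v'\|^2\le0$ for every corner $v'$. The left side is affine in $v'$, so the inequality holds throughout $[-5,5]^d$. Taking $v'=v$ gives $y=v$.

In (c), the grid point nearest to $x$ is sampled. In (d), all sampled states are at distance at least $3\sigma$, while $\|p_+-p_-\|=3L\sigma$, so Lemma 1 applies. ∎

Say that a trajectory has *type A* if its actions are $(a,\text{selector},a,z)$, and *type B* if they are $(a,\text{selector},b,z)$.

**Lemma 4 (Returns).** *Consider a trajectory of a compatible $f$ with rewards $\rho_-$, and put $\xi=\xi(x_1)$. Its return is within $4\eta$ of $2+\xi/2$ for type A, within $4\eta$ of $2-\xi/2$ for type B, and at most $1+4\eta$ otherwise.*

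*Proof.* Since $L\alpha\le2$, the actions $a$, $b$ and $z$ always lead within distance $2$ of $Q$, $S$ and $Z$ respectively. By (8) and the sparsity estimate, a selector always leads within $4Lw\le\eta$ of $O$. Every visited state is thus within distance $2$ of a site determined by the preceding action, and every reward is at most $4$. A trajectory with an illegal step has return at most $4(T-1)-5T<0$.

No action is legal in the zone of $Z$. So the legal trajectories are those of types A and B, and those with actions $(a,\text{selector},a,\text{selector})$. For all of these, $|\xi|\le1$. By (9), the first reward is $0$, the second is within $\eta$ of $-\xi/2$, and the third is within $\eta$ of $0$.

If $u_2=b$, the last reward is within $\eta$ of $2$. If $u_2=a$, the same function acts at stages $0$ and $2$, so

$$\|x_3-x_1\|=\|f(x_2,a)-f(x_0,a)\|\le L\|x_2\|\le4L^2w\le\eta.$$

The last reward is then within $2\eta$ of $2+\xi$ if $u_3=z$, and within $2\eta$ of $-\xi/2$ if $u_3$ is a selector. Summing the four rewards proves the lemma. ∎

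**Item 1.** The sequence $(a,s_+,b,z)$ guarantees $\frac32-4\eta$. In an environment with $f(O,a)=Q$ and rewards $\rho_-$, no trajectory earns more than $2+4\eta$.

**Item 2.** Given a global model, let

$$H=\{x:\|x-p_+\|\le L\sigma\}\ \cup\ \bigcup_i\{o_i+L\sigma v:\ v\in P_i,\ \|v\|<10\}.$$

The closed balls of radius $L\sigma$ around $p_\pm$ and the open balls of radius $10L\sigma$ around the $o_i$ are pairwise disjoint. Define $h$ as follows.

- At stage $0$, play $a$.
- At stage $1$, if $x=c_j+\sigma v$ with $\|v\|<5$, play $\ell_k$, where $k$ indexes the first literal of clause $j$ that is true at $v$. Elsewhere, play $s_+$ if $\xi(x)\ge0$ and $s_-$ otherwise.
- At stage $2$, play $a$ on $H$ and $b$ elsewhere.
- At stage $3$, play $z$.

If $x_1$ is at distance less than $5\sigma$ from $c_j$, then $\xi(x_1)$ has the sign of clause $j$. The selected literal is true, so by Lemma 3(b), $x_2\in H$ exactly when that sign is positive. For all other $x_1$, Lemma 3(c) shows that $x_2\in H$ exactly when $\xi(x_1)\ge0$. In every case, Lemma 4 gives a return of at least $2+|\xi|/2-4\eta$. The regularity claims follow from the definition of $h$.

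**Item 3.** Suppose that $W(h)>\frac32+5\eta$, and put $H=\{x:h(2,x)=a\}$. By Lemma 4, every trajectory of $h$ has type A or B.

Consider $x_1$ with $\|x_1-Q\|\le1$ and $|\xi(x_1)|\ge1-\eta$. By Lemma 3(a), this state is reached in some compatible environment, so $u_1=h(1,x_1)$ is a selector. Let $x_2$ be any possible successor of $(x_1,u_1)$. Since $u_1\ne a$, a single compatible $f$ realizes both $(O,a,x_1)$ and $(x_1,u_1,x_2)$. Type B with $\xi>0$, or type A with $\xi<0$, would yield at most $2-(1-\eta)/2+4\eta<W(h)$. Consequently,

$$x_2\in H\iff\xi(x_1)>0.\tag{10}$$

First apply (10) to $x_1=Q+e$ and to $x_1=Q-e$. These grid points are at distance at least $3w$ from all $c_j$. They are therefore sampled with every selector, with successor $p_+$ or $p_-$. It follows that exactly one of $p_+,p_-$ lies in $H$.

Now take $x_1=c_j+\sigma v$ with $\|v\|\le1$. Here $\|x_1-Q\|\le1-3w+\sigma\le1$ and $\kappa_j\xi(x_1)\ge1-3mw-\sigma\ge1-\eta$, so (10) applies. A skip action would contradict (10), by Lemma 3(d). Hence $u_1=\ell_k$ for some $k$. By Lemma 3(b) and (10), we have $gv\in P_i$ if and only if $\kappa_j=+1$. This says that the $k$-th literal of clause $j$ is true at $v$. The sets $P_i$ thus form a local model.

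**Longer horizons.** For $T>4$, the compatibility and sparsity arguments are unchanged, and an illegal step still makes the return negative. Every legal trajectory begins with $a_{T-4},\dots,a_1$. These steps are sampled transitions, so they add no constraint, earn zero, and end exactly at $O$ with four stages left. The proof above applies to those four stages. ∎

## C Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** In $\mathbb C$, take the base point $o=1$ and the rotations

$$g_1v=\frac{3+4\mathrm i}{5}\,v=\frac{2+\mathrm i}{2-\mathrm i}\,v,\qquad g_2v=\frac{5+12\mathrm i}{13}\,v=\frac{3+2\mathrm i}{3-2\mathrm i}\,v.$$

The Gaussian primes $2\pm\mathrm i$ and $3\pm2\mathrm i$ are pairwise non-associate. By unique factorization, the map $(n_1,n_2)\mapsto g_1^{n_1}g_2^{n_2}o$ is injective. We identify $\mathbb Z^2$ with this orbit, which consists of rational points of the unit circle.

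The predicates are a workspace $E$, zero flags $Y_1,Y_2$, and one predicate $P_q$ for each control state. The clauses are as follows.

- (C1) The point constraints (2) for $o\in Y_1$, $o\in Y_2$ and $o\in P_{q_0}$.
- (C2) $P_q(v)\Rightarrow E(v)$ for every $q$, and $\neg P_q(v)$ for every rejecting $q$.
- (C3) If three of $v,\ g_1v,\ g_2v,\ g_1g_2v$ are in $E$, then so is the fourth.
- (C4) For $k=1,2$:
$$E(v)\wedge E(g_kv)\Rightarrow\neg Y_k(g_kv)\wedge\big(Y_{3-k}(v)\Leftrightarrow Y_{3-k}(g_kv)\big).$$
- (C5) For an increment of counter $k$: $P_q(v)\Rightarrow P_{q'}(g_kv)$. For a choice: $P_q(v)\Rightarrow P_{q'}(v)\vee P_{q''}(v)$. For a test of counter $k$:
$$P_q(v)\wedge Y_k(v)\Rightarrow P_{q'}(v),\qquad P_q(v)\wedge\neg Y_k(v)\Rightarrow P_{q''}(g_k^{-1}v).$$

*From a run to a model.* If the good run is finite, let $E=\{0,\dots,N\}^2$, where $N$ bounds its counters. Otherwise let $E=\{0,1,\dots\}^2$. Let $Y_k=\{(n_1,n_2)\in E:n_k=0\}$, and let $P_q$ be the set of counter values with which the run visits $q$.

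The point constraints hold, and (C2)–(C5) hold on the orbit by construction. If $v$ is off the orbit, so are all arguments in (C2)–(C5). Each of these clauses contains a negative literal and is therefore true. The sets are countable, and finite if the run is finite. The auxiliary sets in (2) are semialgebraic.

*From a local model to a run.* All clauses hold on the orbit. We build a run with two invariants:

- whenever it visits $q$, its counter values lie in $P_q$;
- the smallest lattice rectangle $\Gamma=\{0,\dots,I\}\times\{0,\dots,J\}$ containing all counter values so far is included in $E$.

Both hold initially by (C1) and (C2). On $\Gamma$, clauses (C1) and (C4) show that $Y_k$ holds exactly where $n_k=0$. Unless the machine has halted, (C5) therefore supplies a valid next configuration satisfying the first invariant. Its counter values lie in $E$ by (C2). If they leave $\Gamma$, they are adjacent to one of its sides, and repeated use of (C3) places the whole new row or column in $E$.

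By (C2), the run never rejects. Each choice is resolved by one membership query at a rational point, which proves the computability claim.

*Dimension one.* Take $o=0$, $g_1v=v+\sqrt2/4$ and $g_2v=v+\sqrt3/4$. For each $P$ among $E,Y_1,Y_2$ and the $P_q$, add $P(v)\Leftrightarrow P(v+1)$. Since $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$, the orbit of $o$ in $\mathbb R/\mathbb Z$ is again a copy of $\mathbb Z^2$. A good run gives a model on $\mathbb R/\mathbb Z$ as before, which we lift periodically to $\mathbb R$.

Conversely, in a local model these predicates agree on $[-1,2)$ with $1$-periodic sets. For $v\in[0,1)$, all arguments in (C2)–(C5) lie in $[-1,2)$. The periodic sets thus satisfy these clauses on $\mathbb R/\mathbb Z$, and the same induction applies. ∎

**Proof of Theorem 3.** No algorithm that always halts can answer "yes" on all accepting deterministic two-counter machines and "no" on all rejecting ones. For Turing machines, this is the usual diagonal argument: a machine could consult the algorithm about itself and do the opposite. It transfers to two-counter machines by Minsky's effective simulation [10].

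Choose a rational $\eta\le1/200$ with $0<\eta<\varepsilon/20$. Given a deterministic machine, apply Lemma 2, pass to normal form, and build the sample of Section 5. By Theorem 2:

- if the machine accepts, a semialgebraic feedback policy guarantees $2-5\eta$;
- if it rejects, there is no local model, so no feedback policy guarantees more than $\frac32+5\eta$.

Combining this with item 1 of Theorem 2 and with $L\alpha\le1+\eta$, we obtain the following bounds.

| Condition | Machine accepts | Machine rejects |
|---|---|---|
| (4) | $\hat V\ge2-5\eta-\frac{1+\eta}{5}$ | $\hat V\le\frac32+5\eta+\frac{1+\eta}{5}$ |
| (5) | $\hat V\ge\frac32+\frac\varepsilon2-5\eta$ | $\hat V\le\frac32+5\eta$ |
| (6) | $\hat V\ge2-5\eta$ | $\hat V\le2-\frac\varepsilon2+5\eta$ |

In each row, a fixed rational number separates the two ranges. Comparing $\hat V$ with it would separate accepting from rejecting machines, a contradiction. The argument applies to any class of feedback policies containing the semialgebraic ones, and to the scalar version of Lemma 2. ∎

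## D Proof of Theorem 4

The following problem is NEXP-complete [11] (see also [1]). One is given a finite set of tiles, horizontal and vertical compatibility relations, a tile $\tau_0$, and an integer $N\ge2$ in binary. One must decide whether the $N\times N$ square has a valid tiling with $\tau_0$ at $(0,0)$.

Put $\delta=N^{-2}$ and represent the cell $(i,j)$ by $(i+Nj)\delta\in[0,1)$. Use predicates $A_1,A_2,A_3,A_4$ and one predicate $P_\tau$ per tile. Impose the point constraints

$$0\in A_1,\qquad (N^2-1)\delta\in A_2,\qquad (N-2)\delta\in A_3,\qquad 0\in P_{\tau_0},$$

and the following clauses:

- $A_1(v)\Rightarrow A_1(v+\delta)$, $\ A_2(v)\Rightarrow A_2(v-\delta)$, and $A_3(v)\Rightarrow A_3(v-\delta)$;
- $A_1(v)\wedge A_3(v)\Rightarrow A_4(v)$, and $A_4(v)\Rightarrow A_4(v+N\delta)$;
- $A_1(v)\wedge A_2(v)\Rightarrow\bigvee_\tau P_\tau(v)$;
- $\neg A_4(v)\vee\neg P_\tau(v)\vee\neg P_{\tau'}(v+\delta)$ for each horizontally incompatible pair $(\tau,\tau')$;
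- $\neg P_\tau(v)\vee\neg P_{\tau'}(v+N\delta)$ for each vertically incompatible pair $(\tau,\tau')$.

In a local model, $A_1$ and $A_2$ hold at every cell, and $A_4$ holds at every cell outside the last column. Each cell therefore carries at least one tile. Choosing one per cell, with $\tau_0$ at the origin, gives a valid tiling.

Conversely, given a tiling, let $P_\tau$ be the set of cells carrying $\tau$. Let $A_1$, $A_2$ and $A_3$ consist of the points $k\delta$, $k\in\mathbb Z$, with $k\ge0$, $k\le N^2-1$ and $k\le N-2$ respectively. Let $A_4=\{(i+Nj)\delta:0\le i\le N-2,\ j\ge0\}$. This is a global model.

Apply Theorem 2 with $\eta=1/200$. The number $m$ is polynomial in the number of tiles, $K$ is constant, and $1/\sigma=O(m^2)$. All entries of the sample have $O(\log N+\log m)$ bits, so the sample is built in polynomial time. By the first row of the table in Appendix C, a number satisfying (4) exceeds $7/4$ exactly when a tiling exists.

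Finally, the time hierarchy theorem [5] gives a language in $\mathrm{EXP}\subseteq\mathrm{NEXP}$ that is not decidable in time $O(2^s)$ on inputs of length $s$. It reduces in polynomial time to instances of length $O(s^k)$, for some $k$. Any positive $c<1/k$ has the stated property. ∎

## E Proof of Theorem 5

Take $\eta=1/200$. The gap in Theorem 2 is then $\frac12-10\eta\ge\frac25L\alpha$. In each case it suffices to give a global model, and to rule out local models arising from the restricted class of policies.

*Item 1.* There is an infinite decidable binary tree with no computable infinite path [8]. Consider a two-counter machine that chooses bits one after another and rejects as soon as the chosen word leaves this tree. Its good runs correspond to the infinite paths. By Lemma 2 and Theorem 2, a Borel policy guarantees $2-5\eta$.

Suppose that a policy computable on rational states guaranteed more than $\frac32+5\eta$. Item 3 of Theorem 2 would give a local model decidable on rational points. Lemma 2 would then give a computable good run, and hence a computable infinite path, a contradiction.

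*Item 2.* Consider the system (7). The rotation $g=g_1$ has infinite order, so it has no periodic point other than $0$. Take $E=\{0\}$, choose a point in every other orbit of $g$, and let $P$ consist of the images of the chosen points under the even powers of $g$. This is a global model.

Suppose that there is a local model with $E$ and $P$ Lebesgue measurable. Let $F$ be the closed unit disc minus $E$. By the first formula of (7), $F$ is invariant under $g$. By the second, $F$ contains $v$ or $v+\frac12$ whenever $|v|\le\frac12$, so it has positive measure. By the third, $g$ exchanges $F\cap P$ and $F\setminus P$. In particular, $F\cap P$ is invariant under $g^2$.

The irrational rotation $g^2$ is ergodic on each circle centered at the origin. By Fubini's theorem, $F\cap P$ therefore agrees, up to a null set, with a measurable union of such circles. It then agrees, up to a null set, with its image $g(F\cap P)=F\setminus P$. These two sets are disjoint, so both are null. This contradicts the positive measure of $F$. ∎
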